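# The Price of Flattening in the Matrix Quantile Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix quantile factor estimator of Kong, Liu, Yu and Zhao has a faster rate bound than the vector estimator applied to the flattened $p_1\times p_2$ matrices. We determine how much flattening really loses. Suppose that the errors are independent with densities bounded below near zero, and that all $k_1k_2$ factors are bounded and pervasive. Suppose also that the row and column loadings are i.i.d. draws from bounded densities supported away from zero and infinity. Among all procedures that ignore the row and column labels, the optimal mean squared error for the common component is of order
$$
\frac1{\min\{p_1p_2,p_1T,p_2T\}}+\frac1T\min\Big\{1,\ \frac{p_1}{T^{k_1/2}}+\frac{p_2}{T^{k_2/2}}+\frac{p_1p_2}{T^{(k_1+k_2-1)/2}}\Big\},
$$
provided that $\min(k_1,k_2)\ge2$ or $\max(p_1,p_2)\le\min(p_1,p_2)^3$. There is no logarithmic gap and no moment condition. When $p_1\asymp p_2\asymp T$, flattening forfeits the whole gain in rate if $\min(k_1,k_2)\le2$, half of the gain in the exponent if the minimum is three, and nothing if it is at least four. In the same regime, with bounded error densities, the rows and columns can be recovered exactly from the flattened data if and only if the minimum is at least five.

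## 1 Introduction

This paper concerns the advantage of modeling a matrix sequence as a matrix sequence. Kong, Liu, Yu and Zhao (2022) carried the two-way factor structure of Wang, Liu and Chen (2019) over to conditional quantiles. Their check loss estimator converges at rate $L^{-1}$, where $L^2=\min\{p_1p_2,p_1T,p_2T\}$. They contrast this with the rate $(\min\{p_1p_2,T\})^{-1/2}$ that Chen, Dolado and Gonzalo (2021) provide for the flattened data. That is a comparison of two upper bounds. It leaves open whether flattening destroys information, or whether the vector estimator merely fails to use it.

On the side of factor models, the available lower bounds do not settle the question. Liu (2026) shows that the vector rate is minimax over all vector quantile factor models, a class much larger than the flattened matrix models. The tensor results of Zhang and Xia (2018) and Shen and Xia (2023), and the Kronecker structure test of Cen and Lam (2025), take the position of each series in the array as given.

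On the side of unknown permutations, two works are closest to ours. Pananjady, Wainwright and Courtade (2017) treat what is, in our notation, a Gaussian factor model whose loading matrix is known up to the order of its rows. Their worst-case rate is the vector rate, up to a logarithm. Kunisky and Niles-Weed (2022) match $n$ known independent Gaussian points in $\mathbb R^s$ to copies with noise level $\sigma$. They show that maximum likelihood makes about $n^2\sigma^s$ mistakes when this number is between one and $n$. We borrow from them the idea that exchanges of close pairs govern the error. Our points, however, are both unknown and strongly dependent. For noiseless low-rank matrices with shuffled entries, Yao, Peng and Tsakiris (2021) and Tsakiris (2024) prove uniqueness theorems.

In this paper, we prove a lower bound for every procedure that treats the flattened series symmetrically. Under the conditions in the abstract, we attain it by minimizing the check loss over all arrangements of the series into a matrix. A union bound over arrangements would give nothing better than the vector rate. Our main technical step shows instead that a well-fitting arrangement is almost determined by one of its rows and one of its columns, and counts such arrangements without losing a logarithm. The result says exactly when the rate of Kong et al. survives the loss of the labels. We also give a lower bound and an algorithm for recovering the labels themselves.

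Section 2 defines flattened procedures and the estimator. Section 3 states the assumptions and the rates. Section 4 treats recovery of the rows and columns, and Section 5 concludes. All proofs are in the Supplementary Material below.

## 2 Model and Methodology

Fix a quantile level $\tau\in(0,1)$. The model is
$$
X_{ijt}=r_i'F_tc_j+\varepsilon_{ijt},\qquad i\le p_1,\ j\le p_2,\ t\le T, \tag{1}
$$
where $r_i\in\mathbb R^{k_1}$, $c_j\in\mathbb R^{k_2}$, and each error has $\tau$-quantile zero. Put
$$
N=p_1p_2,\quad k=k_1k_2,\quad d=k_1+k_2-1,\quad k_*=\min(k_1,k_2),\quad p=\max(p_1,p_2),\quad q=\min(p_1,p_2).
$$
Flattening turns each cell $(i,j)$ into a series $n\le N$ with loading $\ell_n=c_j\otimes r_i$. The data become an $N\times T$ panel $Y$ with common component
$$
M=\Lambda\Phi',\qquad \Lambda=(\ell_1,\dots,\ell_N)',\qquad \Phi=(\operatorname{vec}F_1,\dots,\operatorname{vec}F_T)'.
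$$
Our targets are $M$ and the projection $P$ onto the column space of $\Lambda$. Neither depends on a normalization of the factors. We write $M_n\in\mathbb R^T$ for the $n$-th series of $M$, and $\|\cdot\|$ for the Euclidean or Frobenius norm.

A possibly randomized procedure is called **flattened** if reordering the series only reorders its output. For an estimator of $M$, this means that $\tilde M(\Pi Y)$ has the law of $\Pi\tilde M(Y)$ for every $Y$ and every permutation matrix $\Pi$. Vector quantile factor analysis and principal components are flattened. A flattened procedure may use $p_1,p_2,k_1,k_2$ and the fact that (1) holds. It lacks only the labels.

A **layout** $g$ is a partition of the $N$ series into $p_1$ rows together with a partition into $p_2$ columns, such that each row meets each column exactly once. Let $\mathcal K_g$ be the set of $N\times T$ arrays that have the form $(r_i'F_tc_j)$ when arranged according to $g$. This set is closed, since it is defined by rank constraints on two unfoldings. With $\rho_\tau(u)=(\tau-1\{u\le0\})u$, our estimator is
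$$
\hat M\in\arg\min\Big\{\mathbb M(A)=\sum_{n,t}\rho_\tau(Y_{nt}-A_{nt}):\ A\in\bigcup_g\mathcal K_g,\ \max_{n,t}|A_{nt}|\le K^3\Big\}, \tag{2}
$$
where $K$ is the constant in the assumptions below. Shuffling the series at random before breaking ties makes $\hat M$ flattened. Let $\hat P$ project onto a $k$-dimensional space that contains the columns of $\hat M$.

## 3 Estimation of the Common Component and the Loading Space

Throughout, $k_1$, $k_2$, $\tau$, a constant $K\ge2k$ and the two loading distributions below are fixed. The positive constants $C$ and $\kappa$, and those implicit in $\lesssim$ and $\asymp$, depend only on these. We assume that $p_1,p_2,T$ exceed such a constant.

**Assumption 3.1.** Given the loadings and factors, the errors are independent, satisfy $\mathbb P(\varepsilon_{ijt}\le0)=\tau$, and have densities at least $1/K$ on $[-1/K,1/K]$.

**Assumption 3.2.**

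1. The factors are nonrandom, $\|F_t\|\le K$, and $\Phi'\Phi/T\succeq K^{-1}I_k$.
2. The sequences $(r_i)$ and $(c_j)$ are independent, and each is i.i.d. Both distributions have densities that are bounded by $K$ and vanish outside $\{x:1/K\le\|x\|\le K\}$.

**Assumption 3.3 (for lower bounds only).** The errors are i.i.d. and independent of the parameters. Their density $f$ satisfies $\int\{\sqrt{f(x-u)}-\sqrt{f(x)}\}^2dx\le Ku^2$ for all $u$.

Assumption 3.1 is a local version of the error condition of Kong et al. Assumption 3.2-1 is stronger than their factor condition. It says that the flattened model has $k_1k_2$ pervasive factors, as the comparison with vector factor analysis requires. Assumption 3.2-2 keeps the loadings spread out. Normal, Student and Cauchy errors, centered at their $\tau$-quantiles, satisfy both Assumptions 3.1 and 3.3 for a suitable $K$.

Define
$$
\nu=\frac{p_1}{T^{k_1/2}}+\frac{p_2}{T^{k_2/2}}+\frac{N}{T^{d/2}},\qquad \psi^2=\frac1{L^2}+\frac{\min(1,\nu)}T .
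$$
Up to constants, $\nu$ is the expected number of other series whose loadings lie within $T^{-1/2}$ of a given one. Its three terms count neighbors in the same column, in the same row, and elsewhere.

**Theorem 3.4.** *Suppose that Assumptions 3.2 and 3.3 hold.*

*(a) Every flattened estimator $\tilde M$ satisfies*
$$
\sup_F\ \mathbb P\big(\|\tilde M-M\|/\sqrt{NT}\ge\kappa\psi\big)\ge\kappa,
$$
*where the supremum is over factor paths obeying Assumption 3.2-1. With $L^{-1}$ in place of $\psi$, the same holds for every estimator, flattened or not.*

*(b) If $N\nu\ge p_1+p_2$, then for every such factor path, every flattened estimator $\tilde P$ satisfies*
$$
\mathbb P\big(\|\tilde P-P\|^2\ge\kappa\min(1,\nu)/T\big)\ge\kappa .
$$

**Theorem 3.5.** *Suppose that Assumptions 3.1 and 3.2 hold, and that $k_*\ge2$ or $p\le q^3$. Then*
$$
\mathbb E\|\hat M-M\|^2/(NT)\le C\psi^2,
$$
*and $\|\hat P-P\|=O_p(\psi)$ as $p_1,p_2,T\to\infty$. If $k_*=1$ and $p>q^3$, both bounds hold with $p\log q/(NT)$ added to $\psi^2$.*

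Thus flattening is free, in the range covered by the first statement, exactly when $N\min(1,\nu)\lesssim p_1+p_2+T$. For example, if $p_1=p_2=p$ and $k_1=k_2=2$, this happens exactly when $T\gtrsim p^{8/5}$. The usual vector bound needs $T\gtrsim p^2$. For proportional dimensions, evaluating $\psi$ gives the following.

**Corollary 3.6.** *Under Assumptions 3.1–3.3, with $p_1\asymp p_2\asymp T\to\infty$, the optimal rates for $\|\tilde M-M\|/\sqrt{NT}$ are:*

| $\min(k_1,k_2)$ | With labels | Flattened |
|---|---|---|
| 1 or 2 | $p^{-1}$ | $p^{-1/2}$ |
| 3 | $p^{-1}$ | $p^{-3/4}$ |
| at least 4 | $p^{-1}$ | $p^{-1}$ |

*A flattened procedure can estimate $P$ at rate $p^{-1}$ if and only if $\min(k_1,k_2)\ge4$.*

The ranks $(2,3)$ used in the simulations of Kong et al. belong to the first row. There, no flattened method improves on the vector rate. In the last row, their matrix rate holds without any labels.

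**Remark 3.7.** Theorem 3.5 needs some condition that spreads the loadings. If the $r_i$ come in pairs at distance $\kappa T^{-1/2}$, the exchange argument of Section S2 applies to $N/2$ pairs of series. Every flattened estimator then has error of order at least $T^{-1/2}$, whatever the ranks.

## 4 Recovery of the Rows and Columns

We say that a procedure recovers the layout if it returns the two true partitions, in either order. Put
$$
\chi(u)=p_1^2u^{k_1}+p_2^2u^{k_2}+N^2u^d,\qquad \delta=\Big(\frac{\log N}T+\frac1N\Big)^{1/2}.
$$
The *near-kernel* of a linear map is the span of its right singular vectors with singular values below $\sqrt\delta$. The algorithm below learns the quadratic equations satisfied by the loadings and uses them to find one row and one column. It then fills in the remaining cells. Quadratic maps that detect rank-one matrices are familiar from De Lathauwer (2006). Here the map must be estimated, because the coordinates of the loadings are unknown.

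**Algorithm 1** (Recovery of the layout).

**Input:** the panel $Y$ and $p_1,p_2,k$. **Output:** a layout, or failure if a step cannot be carried out.

*Step I.* Split the series at random into two halves. On each half, minimize the check loss over arrays of rank at most $k$ with entries bounded by $K^3$. Run a quantile regression of each series on the factors fitted from the other half, and collect the fitted values in $\check M$. Let $x_n\in\mathbb R^k$ be $\sqrt N$ times the $n$-th row of the matrix of $k$ leading left singular vectors of $\check M$.

*Step II.* Find the near-kernel of $N^{-1}\sum_n(x_n\otimes x_n)(x_n\otimes x_n)'$ within the symmetric tensors. Let $\hat Q(x,y)$ be the projection of $x\otimes y$ onto it. Write $\operatorname{Ker}(x,y)$ for the near-kernel of $w\mapsto(\hat Q(x,w),\hat Q(y,w))$.

*Step III.* Draw two series $o,o'$ at random. On the plane $\operatorname{Ker}(x_o,x_{o'})$, find unit vectors $y_1,y_2$ spanning the two null lines of the quadratic form $y\mapsto\langle\hat Q(y,y),\hat Q(x_o,x_{o'})\rangle$. For $l=1,2$, set $V_l=\operatorname{Ker}(x_o,y_l)$ and let $S_l$ index the $p_l$ points $x_n$ nearest to $V_l$. Of the two ways to number $y_1,y_2$, use the one that minimizes the largest distance of a selected point from its subspace.

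*Step IV.* Let $P_{V_l}$ be the projection onto $V_l$. For each $(n,m)\in S_1\times S_2$, solve the following equations for $w$ by least squares:
$$
\hat Q(x_o,w)=-\hat Q(x_n,x_m),\qquad P_{V_1}w=\frac{x_o'x_m}{\|x_o\|^2}x_n,\qquad P_{V_2}w=\frac{x_o'x_n}{\|x_o\|^2}x_m. \tag{3}
$$
Place in cell $(n,m)$ the series whose point is nearest to $w$.

Apart from the two vector quantile factor fits, the algorithm uses only linear programming, linear algebra and nearest-neighbor searches.

**Theorem 4.1.**

*(a) Under Assumptions 3.2 and 3.3, every flattened procedure fails to recover the layout with probability at least $\kappa\min\{1,\chi(T^{-1/2})\}$.*

*(b) Suppose that Assumptions 3.1 and 3.2 hold, that $k_*\ge2$, and that the error densities are bounded by $K$. If $p_1,p_2,T\to\infty$ and $\chi(\delta)\to0$, then Algorithm 1 recovers the layout with probability tending to one.*

For $T\le N$, the conditions in the two parts agree up to replacing $T$ by $T/\log N$. When $p_1\asymp p_2\asymp T$ and both sets of error conditions hold, recovery is possible if and only if $k_*\ge5$. On the event of recovery, the estimators of Kong et al. computed from the recovered matrices coincide with the original ones, up to relabeling and transposition. Whatever limit theory holds for the latter therefore transfers. At $k_*=4$, the matrix rate is attainable although the layout cannot be recovered exactly.

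## 5 Conclusion and Discussion

For loadings that are spread out, the price of flattening is the price of confusing series with nearly equal loadings. Not knowing the Kronecker components adds only their usual parameter count. More factors make confusion rarer, which is why the advantage of the matrix form disappears as the ranks increase.

Three problems remain open. First, (2) is a combinatorial problem, and we do not know whether its rate can be reached in polynomial time when $k_*\in\{3,4\}$ and the dimensions are proportional. Second, a logarithmic gap may remain when $k_*=1$ and $p>q^3$. Third, our assumptions exclude loadings near zero, which could change the exponents in $\nu$.

## Supplementary Material

Put $D=p_1+p_2+T$, so that $NT\psi^2\asymp D+N\min(1,\nu)$. Assumption 3.2-1 gives $\|\Phi x\|\asymp\sqrt T\|x\|$ for all $x\in\mathbb R^k$. Let $\Omega$ be the event that $p_1^{-1}\sum_i r_ir_i'$ and $p_2^{-1}\sum_j c_jc_j'$ are at least half of their positive definite expectations. Chebyshev's inequality gives $\mathbb P(\Omega^c)\lesssim1/q$. On $\Omega$, all singular values of $\Lambda$ are of order $\sqrt N$.

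### S1 Technical Lemmas

**Lemma S1.** *Consider the law of $c_j\otimes r_i$ given $c_j$, its law given $r_i$, and its unconditional law. Assign them the exponents $s=k_1$, $k_2$ and $d$, respectively.*

*(i) Each law gives mass at most $Cu^s$ to every ball of radius $u$.*

*(ii) There is a constant $\kappa_0>0$ such that two independent draws from the same one of these laws satisfy $\mathbb P(\kappa_0u\le\|x-x'\|\le u)\gtrsim u^s$ for $u\le1$.*

*(iii) For every subspace $V$ of dimension $m\le d$, we have $\mathbb P(\operatorname{dist}(\ell_n,V)\le u)\lesssim u^{d-m}$.*

*Proof.* Given $c_j$, a ball of radius $u$ confines $r_i$ to a ball of radius $Ku$. This proves (i) for the first law, and the second is symmetric. For the third, we may suppose that the ball contains a support point $c\otimes r$. If it also contains $c_j\otimes r_i$, projection onto $c^\perp\otimes\mathbb R^{k_1}$ shows that $c_j$ is within $2Ku$ of the line spanned by $c$. That event has probability $O(u^{k_2-1})$. Given $c_j$, the remaining probability is $O(u^{k_1})$.

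Each support can be partitioned into $O(u^{-s})$ sets of diameter at most $u$. For the third law, this holds because the support lies in a Lipschitz image of the product of the unit sphere of $\mathbb R^{k_2}$ and a ball in $\mathbb R^{k_1}$. By Cauchy–Schwarz, two draws fall in the same set with probability $\gtrsim u^s$. Subtracting $C(\kappa_0u)^s$ proves (ii).

Part (iii) is trivial for $u>1$. Otherwise cover the part of $V$ with norm at most $K^2$ by $O(u^{-m})$ balls of radius $u$, and apply (i) to the doubled balls. ∎

Integrating tails shows that, for a random variable $x\ge0$,
$$
\mathbb P(x\le u)\le Cu^s\ \text{ for all }u>0\quad\Longrightarrow\quad \mathbb E\,e^{-\kappa x^2/h^2}\lesssim h^s. \tag{4}
$$

The next lemma is Assouad's argument, stated in probability.

**Lemma S2.** *Let $\omega$ be uniform on $\{0,1\}^m$. Suppose that changing one bit changes the law of the data by at most $1/2$ in total variation. Suppose also that $\|\theta_\omega-\theta_{\omega'}\|^2\ge a^2\operatorname{Ham}(\omega,\omega')$, where $\operatorname{Ham}$ is Hamming distance. Then every estimator satisfies $\|\hat\theta-\theta_\omega\|^2\ge a^2m/32$ with probability at least $1/7$.*

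*Proof.* Let $\theta_{\hat\omega}$ be nearest to $\hat\theta$. Each bit of $\hat\omega$ is wrong with probability at least $1/4$. Hence at least $m/8$ bits are wrong with probability at least $1/7$. Finally, $\|\theta_{\hat\omega}-\theta_\omega\|\le2\|\hat\theta-\theta_\omega\|$. ∎

**Lemma S3.** *Let the errors be independent. Let $\mathcal A$ be a set of arrays, $A_0$ a fixed array, and $\mathcal N$ a finite set of unit arrays. Suppose that, for every array $\zeta$,*
$$
\sup_{A\in\mathcal A}|\langle\zeta,A-A_0\rangle|\le Cv\max_{x\in\mathcal N}|\langle\zeta,x\rangle|.
$$
*Let $\xi$ be the supremum over $\mathcal A$ of the absolute deviation of $\mathbb M(A)-\mathbb M(A_0)$ from its mean. Then $\mathbb P(\xi\ge av^2)\le2|\mathcal N|e^{-\kappa a^2v^2}$ for all $a>0$.*

*Proof.* Each summand of $\mathbb M(A)-\mathbb M(A_0)$ is a 1-Lipschitz function of the corresponding entry of $A-A_0$, and vanishes when that entry is zero. Let $\zeta$ have independent Rademacher entries. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give the first inequality in
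$$
\mathbb Ee^{\lambda\xi}\le\mathbb E\exp\Big(4\lambda\sup_{A\in\mathcal A}|\langle\zeta,A-A_0\rangle|\Big)\le2|\mathcal N|e^{C\lambda^2v^2},\qquad\lambda>0.
$$
The second is Hoeffding's lemma. Apply Markov's inequality and optimize over $\lambda$. ∎

Under Assumption 3.1, for $u$ in any fixed bounded interval,
$$
\mathbb E\{\rho_\tau(\varepsilon-u)-\rho_\tau(\varepsilon)\}=\int_0^u\{\mathbb P(\varepsilon\le x)-\tau\}\,dx\ \gtrsim\ u^2. \tag{5}
$$
The integral is at most $Ku^2/2$ if the density is bounded by $K$. Under Assumption 3.3, subadditivity of the squared Hellinger distance shows that the laws of $Y$ under two common components satisfy
$$
\operatorname{TV}(\mathbb P_M,\mathbb P_{M'})\le\sqrt K\,\|M-M'\|. \tag{6}
$$

### S2 Proof of Theorem 3.4

It suffices to bound $\|\tilde M-M\|^2$ below by each of $T$, $p_1$, $p_2$ and $N\min(1,\nu)$ separately, up to constants and with probability bounded away from zero. The constant $\kappa_1$ below is chosen small enough that (6) gives total variation at most $1/2$ for each change of one bit.

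**The term $T$.** Let $E_t$ cycle through the $k$ standard basis matrices, and put $F_t=(1+\kappa_1N^{-1/2}\omega_t)E_t$. These paths satisfy Assumption 3.2-1 because $K\ge2k$. On $\Omega$, each bit changes its own column of $M$ by a vector of norm $\asymp\kappa_1$. Apply Lemma S2 conditionally on the loadings.

**The terms $p_1$ and $p_2$.** Partition $\mathbb R^{k_1}$ into cubes of side $h=\kappa_1(p_2T)^{-1/2}$. For each $i$, draw a cube according to the law of $r_i$, and then draw $r_i^0,r_i^1$ independently from that law conditioned on the cube. With a fair bit $\omega_i$, the vector $r_i=r_i^{\omega_i}$ has the required law.

Only $O(h^{-k_1})$ cubes have positive mass. The density bound therefore gives
$$
\mathbb P(\|r_i^0-r_i^1\|\le\kappa h)\le C\kappa^{k_1}\le1/4
$$
for small $\kappa$. So with probability at least $1/2$, at least $p_1/2$ of the pairs are more than $\kappa h$ apart. Condition on all the pairs, on the $c_j$, and on the bits of the other pairs. Each remaining bit changes its own $p_2$ series by an array of norm $\asymp\sqrt{p_2T}\,h=\kappa_1$. Lemma S2 gives the term $p_1$, and $p_2$ is symmetric. Up to this point the estimator need not be flattened.

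**Many disjoint close pairs.** We may now assume $N\nu\ge p_1+p_2$. Put $u=\kappa_1T^{-1/2}$, and join series $n$ and $m$ by an edge if $\kappa_0u\le\|\ell_n-\ell_m\|\le u$. By Lemma S1(ii), the expected number of edges is $\gtrsim N\nu$.

Let $J$ be the size of a largest matching. Order the edges at random and keep those that precede all adjacent edges. The kept edges form a matching, which gives the Caro–Wei bound
$$
J\ge\sum_{\text{edges }\{n,m\}}\frac1{\deg n+\deg m}.
$$
Fix $n,m$ and condition on the loadings of the rows and columns that contain them. This determines whether they are joined. By Lemma S1(i), the conditional expectation of each of their degrees is at most $4+C\nu$. Jensen's inequality yields
$$
\mathbb EJ\gtrsim\frac{N\nu}{1+\nu}\asymp N\min(1,\nu)\ge p.
$$

For each row or column $l$, let $J_l$ be the matching number after its series are deleted. Then $J_l$ does not depend on the loading of $l$. The difference $J-J_l$ is nonnegative and at most the number of series of $l$ covered by a fixed largest matching. These numbers are at most $p$ and sum to $4J$. The Efron–Stein inequality gives
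$$
\operatorname{Var}J\le\sum_l\mathbb E(J-J_l)^2\le4p\,\mathbb EJ\lesssim(\mathbb EJ)^2.
$$
By the Paley–Zygmund inequality, $J\gtrsim N\min(1,\nu)$ with probability bounded away from zero. This remains true after intersecting with $\Omega$, since $q$ is large.

**Exchanging the pairs.** Fix such loadings and a largest matching. For $\omega\in\{0,1\}^J$, let $\Pi_\omega$ exchange the matched pairs whose bit is one. Then
$$
\|\Pi_\omega M-\Pi_{\omega'}M\|^2\asymp\kappa_1^2\operatorname{Ham}(\omega,\omega').
$$
The errors are i.i.d., so the loss of a flattened estimator has the same law under every $\Pi_\omega M$. Lemma S2 therefore gives $\|\tilde M-M\|^2\gtrsim J$ with probability at least $1/7$ under $M$ itself. This proves (a).

For (b), put $P_\omega=\Pi_\omega P\Pi_\omega'$. Let $\bar\Lambda$ be obtained from $\Lambda$ by averaging within each matched pair. Since $\Pi_\omega'\bar\Lambda=\bar\Lambda$,
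$$
P_\omega\bar\Lambda=\Pi_\omega\Lambda G,\qquad G=(\Lambda'\Lambda)^{-1}\Lambda'\bar\Lambda=I_k+O(u).
$$
As $\|\bar\Lambda\|\lesssim\sqrt N$, it follows that $\|P_\omega-P_{\omega'}\|^2\gtrsim(u^2/N)\operatorname{Ham}(\omega,\omega')$. Lemma S2 gives a squared loss $\gtrsim Ju^2/N\gtrsim\min(1,\nu)/T$. ∎

### S3 Proof of Theorem 3.5

Let $A_g$ be a point of $\mathcal K_g$ nearest to $M$, and put $\Delta_g=\|A_g-M\|$.

**Lemma S4.** *There is a constant $\eta>0$ with the following property. Put $Z=\sum_ge^{-\eta\Delta_g^2}$. Conditionally on the loadings, for all $u\ge1$,*
$$
\mathbb P(\|\hat M-M\|\ge u)\le\min\{Ze^{CD},\,e^{C(N+T)}\}\,e^{-\eta u^2}.
$$
*The second bound holds for any estimator of rank at most $k$ whose entries are bounded by $K^3$ and whose check loss is at most $\mathbb M(M)$.*

*Proof.* Fix $g$ and $v\ge\Delta_g$, and consider $A\in\mathcal K_g$ with $\|A-M\|\le v$. In layout $g$, the tensor $A-A_g$ has multilinear rank at most $(2k_1,2k_2,2k)$ and norm at most $2v$. It is therefore a combination of at most $8k^2$ orthonormal rank-one tensors.

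The maximum of $|\langle\zeta,\cdot\rangle|$ over unit rank-one tensors is at most twice its maximum over products of $1/6$-nets of the three unit spheres. Add the direction of $A_g-M$ to these products. Lemma S3 then applies with $A_0=M$ and $|\mathcal N|\le e^{CD}$.

Suppose that $\hat M\in\mathcal K_g$ and $v/2\le\|\hat M-M\|\le v$. Then (5) and $\mathbb M(\hat M)\le\mathbb M(M)$ force $\xi\gtrsim v^2$. Summing over $v=2^l\max(u,\Delta_g)$, $l\ge1$, gives
$$
\mathbb P(\hat M\in\mathcal K_g,\ \|\hat M-M\|\ge u)\le e^{CD-2\eta\max(u,\Delta_g)^2}\le e^{CD-\eta u^2-\eta\Delta_g^2}.
$$
Now sum over $g$. For the second bound, use the same argument on the single set of matrices of rank at most $k$, with nets of the spheres of $\mathbb R^N$ and $\mathbb R^T$. ∎

The true layout contributes one to $Z$, so $\log Z\ge0$. The next lemma is the main step.

**Lemma S5.** *If $\nu\le1$, then $\mathbb E[1_\Omega\log Z]\lesssim D+N\nu+1\{k_*=1\}\,p\log q$.*

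*Proof.* Let the columns of $O$ be an orthonormal basis of the column space of $\Phi$. Put $z_n=O'M_n=O'\Phi\ell_n$. The matrix $O'\Phi$ has singular values $\asymp\sqrt T$, so $\|z_n\|\asymp\sqrt T$. On $\Omega$, the eigenvalues of $\sum_nz_nz_n'$ are $\asymp NT$.

There are at most $N!$ layouts, and $\nu\le1$ implies $N\le T^{d/2}$. For any small constant $\kappa_2$, the layouts with $\Delta_g^2>\kappa_2NT$ thus contribute at most $\exp(N\log N-\eta\kappa_2NT)\le1$ to $Z$. We encode the remaining layouts, working on $\Omega$.

*Step 1: one row and one column almost determine the fit.* Index the series by their coordinates $(a,b)$ in $g$, and put $\tilde z_{ab}=O'(A_g)_{ab}$. Then $\sum_{a,b}\|z_{ab}-\tilde z_{ab}\|^2\le\Delta_g^2$. We can write
$$
\tilde z_{ab}=H(v_b\otimes u_a),\qquad\sum_au_au_a'=p_1I_{k_1},\qquad\sum_bv_bv_b'=p_2I_{k_2}.
$$
Since $\sum\tilde z_{ab}\tilde z_{ab}'=NHH'$ and $\kappa_2$ is small, all singular values of $H$ are $\asymp\sqrt T$.

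By averaging, choose a column $b_0$ and a row $a_0$ with
$$
\sum_a\|z_{ab_0}-\tilde z_{ab_0}\|^2\le\frac{\Delta_g^2}{p_2},\qquad\sum_b\|z_{a_0b}-\tilde z_{a_0b}\|^2\le\frac{\Delta_g^2}{p_1}. \tag{7}
$$
Then $\sum_a\|\tilde z_{ab_0}\|^2\asymp p_1T$, which gives $\|v_{b_0}\|\asymp1$. Likewise $\|u_{a_0}\|\asymp1$. Hence $u_a=\Gamma_1\tilde z_{ab_0}$ and $v_b=\Gamma_2\tilde z_{a_0b}$ for linear maps $\Gamma_1,\Gamma_2$ of norm $O(T^{-1/2})$. Consequently
$$
\tilde z_{ab}=\beta(\tilde z_{ab_0},\tilde z_{a_0b}),\qquad\beta(x,y)=H(\Gamma_2y\otimes\Gamma_1x),
$$
and the bilinear map $\beta$ has norm at most $CT^{-1/2}$.

Fix a net $\mathcal B$ of such maps with mesh $(\sqrt N\,T)^{-1}$ and $\log|\mathcal B|\lesssim\log(NT)$. Let $\beta^*\in\mathcal B$ be nearest to $\beta$. Bilinearity and (7) give
$$
\sum_{a,b}\|z_{ab}-\beta^*(z_{ab_0},z_{a_0b})\|^2\lesssim\Delta_g^2+1+\frac1T\Big(\frac{\Delta_g^2}{p_2}\,p_2T+p_1T\,\frac{\Delta_g^2}{p_1}\Big)\lesssim\Delta_g^2+1. \tag{8}
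$$

*Step 2: the sum over layouts factorizes.* Let $S_1$ and $S_2$ be the sets of series in column $b_0$ and row $a_0$. Let $\phi(n,m)$ be the series in the $g$-row of $n\in S_1$ and the $g$-column of $m\in S_2$. The bijection $\phi:S_1\times S_2\to\{1,\dots,N\}$ determines $g$. Put
$$
h=(qT)^{-1/2},\qquad e_l(S)=\min_{\dim V=k_l}\sum_{n\in S}\operatorname{dist}^2(\ell_n,V).
$$
The points $\tilde z_{ab_0}$ lie in a subspace of dimension $k_1$, and the points $\tilde z_{a_0b}$ lie in one of dimension $k_2$. So (7) gives $e_l(S_l)/h^2\lesssim\Delta_g^2$ for $l=1,2$. Together with (8), this shows that for some constant $\gamma>0$,
$$
Z\le1+C|\mathcal B|Z_1Z_2Z_3, \tag{9}
$$
where
$$
Z_l=\sum_{|S|=p_l}e^{-\gamma e_l(S)/h^2}\quad(l=1,2),\qquad Z_3=\sup_{w_1,\dots,w_N}\sum_\pi\exp\Big(-\gamma\sum_n\|z_{\pi(n)}-w_n\|^2\Big).
$$
The last sum is over all permutations of the series.

*Step 3: the permutations.* Given $w$, let $\pi_0$ minimize $\|z_\pi-w\|$, where $z_\pi=(z_{\pi(n)})_n$. Then $\|z_\pi-z_{\pi_0}\|\le2\|z_\pi-w\|$ for every $\pi$. Hence
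$$
Z_3\le\sum_\pi\prod_ne^{-\gamma\|z_{\pi(n)}-z_n\|^2/4}\le\exp\Big(\sum_n\sum_{m\ne n}e^{-\gamma\|z_m-z_n\|^2/4}\Big).
$$
By Lemma S1(i) and (4), the double sum has expectation $O(N\nu)$.

*Step 4: the chosen column and row.* Let $\mathcal V$ be an $h$-net of the $k_1$-dimensional subspaces of $\mathbb R^k$, in the operator norm of their projections, with $\log|\mathcal V|\lesssim\log(1/h)$. Put
$$
y_n(V)=\exp\{-\gamma\operatorname{dist}^2(\ell_n,V)/(2h^2)\},\qquad W(V)=\sum_ny_n(V).
$$
If $V^*$ is within $h$ of $V$, then $\operatorname{dist}^2(\ell_n,V)\ge\frac12\operatorname{dist}^2(\ell_n,V^*)-K^4h^2$. Therefore
$$
Z_1\le e^{Cp_1}\sum_{V\in\mathcal V}\prod_n\{1+y_n(V)\}\le e^{Cp_1}|\mathcal V|\exp\Big\{\max_{V\in\mathcal V}W(V)\Big\}.
$$
Lemma S1(iii) and (4) give $\mathbb Ey_n(V)\lesssim h^{k_2-1}$.

To handle the dependence, we use the averaging device of Hoeffding (1963). Split the true matrix into $p$ cyclic diagonals, each with $q$ cells in distinct rows and distinct columns. The variables $y_n(V)\in[0,1]$ are independent along each diagonal. Convexity gives
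$$
\mathbb Ee^{\lambda W(V)/p}\le\exp(Cqh^{k_2-1}e^\lambda).
$$
Take $\lambda=\frac13\log(1/h)$. Then
$$
\mathbb E\max_{V\in\mathcal V}W(V)\le\frac p\lambda\big(\log|\mathcal V|+Cqh^{k_2-4/3}\big)\lesssim p\big(1+qh^{k_2-4/3}\big).
$$
If $k_2\ge2$, then $k_2-4/3\ge k_2/3\ge2/3$, and so
$$
qh^{k_2-4/3}\le(q^2T^{-k_2/2})^{1/3}\le1+q\nu.
$$
The logarithm of our bound on $Z_1$ thus has expectation $O(D+N\nu)$. If $k_2=1$, use instead $\log Z_1\le\log\binom N{p_1}\le p_1\log(ep_2)\lesssim p\log q$. The bounds for $Z_2$ are symmetric. Substitution in (9) completes the proof. ∎

To finish the proof of the theorem, integrate the tail bound of Lemma S4. If $\nu>1$, the resulting bound $N+T$ suffices. If $\nu\le1$, then
$$
\mathbb E\|\hat M-M\|^2\lesssim D+\mathbb E[1_\Omega\log Z]+(N+T)\,\mathbb P(\Omega^c)\lesssim D+N\nu+1\{k_*=1\}\,p\log q.
$$
When $k_*=1$ and $p\le q^3$, the last term is absorbed, because
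$$
T+N\nu\ge T+pq^2T^{-1/2}\ge(pq^2)^{2/3}\ge pq^{1/3}.
$$
Finally, the $k$-th singular value of $M$ is $\asymp\sqrt{NT}$ on $\Omega$. On that event,
$$
\|\hat P-P\|^2=2\|(I-\hat P)P\|^2\lesssim\frac{\|(I-\hat P)M\|^2}{NT}\le\frac{\|\hat M-M\|^2}{NT}.\qquad∎
$$

### S4 Proof of Theorem 4.1

**Part (a).** Put $u=\kappa_1T^{-1/2}$, and suppose that two series have loadings within $u$ of each other. Exchanging them changes the layout, since $p_1,p_2\ge3$. By (6), it changes the law of $Y$ by at most $1/2$ in total variation. A flattened procedure has the same failure probability under both laws, so that probability is at least $1/4$. It remains to show that such a pair exists with probability $\gtrsim\min\{1,\chi(u)\}$.

Suppose first that $N^2u^d$ is the largest term of $\chi(u)$. Let $U$ count the close pairs of series that share neither a row nor a column. Lemma S1 gives $\mathbb EU\asymp\chi(u)$. Condition on the four loadings of one pair, and classify the pairs counted by $U$ as follows.

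- At most two use no new row or column.
- There are $O(p_1^2)$ that use a new row but no new column. Each is close with probability $O(u^{k_1})$. Symmetrically, there are $O(p_2^2)$ with probability $O(u^{k_2})$ each.
- The others use a new row and a new column, and each is close with probability $O(u^d)$. Indeed, the new column loading must be within $Ku$ of the line spanned by the other column loading. The new row loading is then confined to a ball of radius $Ku$.

Thus $\mathbb EU^2\lesssim\{1+\chi(u)\}\mathbb EU$, and $\mathbb P(U>0)\ge(\mathbb EU)^2/\mathbb EU^2\gtrsim\min\{1,\chi(u)\}$. If the first term of $\chi(u)$ is the largest, let $U$ count the pairs of rows with $\|r_i-r_{i'}\|\le u/K$. The same two moment bounds hold. The second term is symmetric.

**Part (b).** The condition $\chi(\delta)\to0$ implies $\delta\to0$. We work on $\Omega$. Rescale the row and column loadings linearly to have identity sample second moments, and let $\bar\ell_n$ be their Kronecker products. The rescaling maps and their inverses are bounded.

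*Step I.* We show that, with probability tending to one, some orthogonal matrix $G$ satisfies
$$
\max_n\|x_n-G\bar\ell_n\|\lesssim\delta. \tag{10}
$$
Let $I$ be one half of the series, $\hat M^I$ its fit, and $\mathcal S\subset\mathbb R^T$ the span of the fitted series. Chebyshev's inequality for the random split and Lemma S4 show that, with probability tending to one,
$$
\Lambda_I'\Lambda_I\succeq\kappa NI_k,\qquad\|\hat M^I-M^I\|^2\lesssim N+T.
$$
Then $\hat M^I$ has bounded entries and $k$-th singular value $\gtrsim\sqrt{NT}$. It follows that every $A\in\mathcal S$ satisfies $\max_t|A_t|\lesssim\|A\|/\sqrt T$.

For $n\notin I$, we have $M_n=\sum_{m\in I}\alpha_mM_m$ with $\alpha_m=\ell_m'(\Lambda_I'\Lambda_I)^{-1}\ell_n=O(1/N)$. The vector $A_0=\sum_{m\in I}\alpha_m\hat M^I_m$ lies in $\mathcal S$, has bounded entries, and satisfies
$$
\|A_0-M_n\|\lesssim\sqrt{1+T/N}\lesssim\sqrt T\delta.
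$$
Condition on the data in $I$, and consider the sphere in $\mathcal S$ with center $A_0$ and radius $v=C_0\sqrt T\delta$. Its points have bounded entries, because $C_0\delta\to0$. For large $C_0$, (5) and the accompanying upper bound show that the expected check loss of series $n$ on this sphere exceeds its value at $A_0$ by at least $\kappa v^2$.

Apply Lemma S3 with a net of the unit sphere of $\mathcal S$. Except with probability $Ce^{-\kappa v^2}\lesssim N^{-2}$, the empirical loss on the whole sphere also exceeds its value at $A_0$. By convexity, every minimizer then lies inside the sphere. A union bound gives $\max_n\|\check M_n-M_n\|\lesssim\sqrt T\delta$.

The $k$ leading singular values of $\check M$ are therefore $\asymp\sqrt{NT}$. Hence $x_n=\Gamma\check M_n$ for a linear map $\Gamma$ of norm $O(T^{-1/2})$. So $x_n=G_0\bar\ell_n+O(\delta)$ uniformly in $n$, for some $k\times k$ matrix $G_0$. Both $(x_n)$ and $(\bar\ell_n)$ have identity sample second moments. Thus $G_0$ is within $O(\delta)$ of an orthogonal matrix, which proves (10). The remaining steps commute with orthogonal maps, so we take $G=I_k$.

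*Step II.* After the tensor factors are reordered, the symmetric tensors decompose orthogonally as
$$
\operatorname{Sym}^2(\mathbb R^{k_2}\otimes\mathbb R^{k_1})=(\operatorname{Sym}^2\mathbb R^{k_2}\otimes\operatorname{Sym}^2\mathbb R^{k_1})\oplus(\wedge^2\mathbb R^{k_2}\otimes\wedge^2\mathbb R^{k_1}).
$$
With $\bar\ell_n$ in place of $x_n$, the matrix of Step II vanishes on the second summand. On the first, it is the Kronecker product of two sample fourth-moment matrices. Their eigenvalues are bounded below with probability tending to one. This follows from the law of large numbers, since a nonzero quadratic form vanishes only on a Lebesgue null set.

By (10) and the Davis–Kahan theorem, $\hat Q=Q+O(\delta)$, where
$$
Q(c\otimes r,\tilde c\otimes\tilde r)=(c\wedge\tilde c)\otimes(r\wedge\tilde r),\qquad a\wedge b=\tfrac12(a\otimes b-b\otimes a).
$$
In particular, the kernel of $Q(c\otimes r,\cdot)$ is $c\otimes\mathbb R^{k_1}+\mathbb R^{k_2}\otimes r$.

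*Step III.* Write $\bar\ell_o=c\otimes r$ and $\bar\ell_{o'}=\tilde c\otimes\tilde r$. The sines of the angles between $r,\tilde r$ and between $c,\tilde c$ are bounded away from zero in probability.

First carry out the step with exact inputs. Expand in bases beginning with $r,\tilde r$ and with $c,\tilde c$. The common kernel of $Q(\bar\ell_o,\cdot)$ and $Q(\bar\ell_{o'},\cdot)$ is then seen to be the plane of vectors $y=a\,c\otimes\tilde r+b\,\tilde c\otimes r$. On this plane,
$$
Q(y,y)=-2ab\,Q(\bar\ell_o,\bar\ell_{o'}).
$$
The null lines are therefore spanned by $c\otimes\tilde r$ and $\tilde c\otimes r$. The same expansion shows that they produce the subspaces $c\otimes\mathbb R^{k_1}$ and $\mathbb R^{k_2}\otimes r$.

When the two sines are bounded below, the configurations form a compact set. On it the linear maps above have constant rank, and the quadratic form is nondegenerate and indefinite. Their nonzero singular values are thus bounded below. Hence the threshold $\sqrt\delta$ selects the correct dimensions, and all computed lines and subspaces have error $O_p(\delta)$.

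The series in the column of $o$ lie in $c\otimes\mathbb R^{k_1}$. For any fixed $C$, the probability that some other series is within $C\delta$ of this subspace is
$$
O(p_2\delta^{k_2-1})=O\big((p_2^2\delta^{k_2})^{1/2}\big)\to0,
$$
where we used $k_2\ge2$. The same holds for rows. So $S_1$ and $S_2$ are exactly the column and the row of $o$, with probability tending to one. If $p_1\ne p_2$, the wrong numbering selects an outside series and is rejected. If $p_1=p_2$, it only transposes the output.

*Step IV.* With exact inputs $c\otimes r_*$ and $c_*\otimes r$ for series $n$ and $m$, the vector $w=c_*\otimes r_*$ satisfies all three equations in (3). The left-hand sides control the components of $w$ in $c^\perp\otimes r^\perp$, in $c\otimes\mathbb R^{k_1}$ and in $\mathbb R^{k_2}\otimes r$, respectively. The singular values of the system are therefore bounded below. Uniformly in $(n,m)$, the computed solution is within $O_p(\delta)$ of the loading of the correct series.

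Finally, a union bound over pairs of rows, pairs of columns, and pairs of series sharing neither gives
$$
\mathbb P\Big(\min_{n\ne m}\|\ell_n-\ell_m\|\le C\delta\Big)=O(\chi(\delta))\to0
$$
for every fixed $C$. All nearest-neighbor assignments are therefore correct with probability tending to one. ∎
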